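# LAYER-WISE ADAPTIVE GRADIENT COMPRESSION WITH SAFE ERROR BUDGETS: THE EXPONENTS 1, 3/2 AND 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Layer-wise adaptive compression schemes accept a compression profile when its summed error is at most that of a trusted uniform profile. We ask for which error measures this rule guarantees convergence under error feedback, and whether it matters that the profile is selected once or repeatedly. We answer both questions for all measures that multiply the smoothness constant of a layer by an increasing function $\varphi$ of its compression constant $c$. For top-$k$ and exact low-rank compression with exact gradients, the rule is safe if and only if $\varphi$ grows at least like $c^\theta$. The exponent is $\theta=1$ for convex objectives, $\theta=3/2$ for non-convex objectives with one-shot selection, and $\theta=2$ for non-convex objectives with cyclic selection. The admissible learning rate is governed by a weighted $\theta$-th power mean of the compression constants instead of their maximum. In particular, re-selection can itself destroy convergence: there are objectives on which every fixed sparsity level converges, while alternating between one of them and no compression does not.

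## 1 INTRODUCTION

Layers of a neural network tolerate very different amounts of gradient compression. L-GreCo (Alimohammadi et al., 2024) exploits this with an error budget. It assigns an error to each pair of a layer and a compression level, and picks the cheapest profile whose total error does not exceed that of a uniform reference known to train well. GenComp (Anonymous, 2026) makes the error measure and the frequency of selection into design choices. It finds that a single, *one-shot* selection can match or beat repeated, *cyclic* selection.

The budget is meant to transfer the good behavior of the reference to the selected profile. Existing theory does not say when it does. The convergence bounds for GenComp do not depend on the error measure or on the budget, and they do not separate the two schedules (Remark B.11 of its arXiv version). Standard analyses without bounded gradients need a learning rate inversely proportional to the largest compression constant. A budget does not control that constant, since it allows an insensitive layer to be compressed arbitrarily hard.

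We therefore ask how steeply an error measure must charge for compression, so that one learning rate works for every profile within the budget. Table 1 gives the answer.

**Table 1:** Necessary and sufficient growth of a safe error measure in the compression constant $c$ (Theorem 4).

| Objective | One-shot | Cyclic, with any period |
|---|---|---|
| Convex | $c$ | $c$ |
| Non-convex | $c^{3/2}$ | $c^2$ |

We make four contributions. **1)** We characterize the safe measures in all four settings. **2)** For arbitrarily changing profiles, we prove a rate for distributed non-convex SGD in which a root mean square replaces the largest compression constant. **3)** We show that fixed top-$k$ and low-rank operators never do negative cumulative work, and that their error feedback memory has small quadratic variation. Together these facts give the exponent $3/2$. **4)** We construct matching counterexamples, including one in which sending more coordinates prevents convergence.

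## 2 RELATED WORK

**Layer-wise adaptive gradient compression.** Shi et al. (2020) and Anonymous (2026) analyze layer-wise error feedback under bounded gradients and a condition relating compression to averaging, in the style of Alistarh et al. (2018). At a constant learning rate their bounds keep a positive residual even for exact gradients, so they do not decide convergence. Sahu et al. (2021) study sparsification as minimization of total error. Xin et al. (2023) analyze a layer-wise form of a different algorithm, EF21, with layer-dependent learning rates.

**Learning rates for error feedback.** The closest guarantee is that of Stich & Karimireddy (2020), which removes bounded gradients and depends linearly on a single compression constant. Berg Thomsen et al. (2025; 2026) give tight analyses for strongly convex objectives. Applied to a layer-wise operator, these results see only $c_{\max}=\max_\ell c^{(\ell)}$. Improvements that involve averages are known for delays in asynchronous SGD (Koloskova et al., 2022) and for the smoothness constants of clients in EF21 (Richtárik et al., 2024). We know of no earlier characterization of safe budgets, and no earlier separation between one-shot and cyclic selection.

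**Techniques.** We use the virtual iterates of Stich et al. (2018) and, like Stich & Karimireddy (2020), split the memory into drift and noise. Our convex Lyapunov function is a variant of that of Berg Thomsen et al. (2025). The work inequality is a passivity property in the sense of Willems (1972), and the dyadic summation follows Young (1936). Instability caused by switching between stable systems is classical (Liberzon, 2003). Goujaud et al. (2023) also build counterexamples by interpolating cycles.

## 3 PROBLEM SETUP AND LAYER-WISE ERROR FEEDBACK

Write $x=(x^{(1)},\dots,x^{(L)})$ for the layers and $\|\cdot\|$ for the Euclidean or Frobenius norm. Given *sensitivities* $\beta_\ell>0$, let $\beta=\sum_\ell\beta_\ell$ and $\|h\|_\beta=\sum_\ell\sqrt{\beta_\ell}\,\|h^{(\ell)}\|$.

**Assumption 1 (Layer-wise smoothness).** The objective $f$ is differentiable, $f^*=\inf f$ is finite, and for all $x,y,\ell$,
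$$\|\nabla^{(\ell)}f(x)-\nabla^{(\ell)}f(y)\|\le\sqrt{\beta_\ell}\,\|x-y\|_\beta .$$

For $f\in C^2$, this says that the $(\ell,j)$ block of the Hessian has operator norm at most $\sqrt{\beta_\ell\beta_j}$. If $f$ is also convex, it suffices to check the diagonal blocks. We write $\Delta=f(x_0)-f^*$.

**Definition 2 (Compression operators).** An operator $S$ is *contracting with constant* $c\ge1$ if $\|v-S(v)\|^2\le(1-1/c)\|v\|^2$ for all $v$. A *truncation* is either top-$k$ on $\mathbb R^d$, or the rank-$k$ truncated SVD on matrices whose smaller side is $d$. It is contracting with $c=d/k$.

Our guarantees allow any tie-breaking. In the counterexamples, ties go to the lowest index, and the same rule is used for diagonal matrices.

At step $t$, an operator $S_t$ compresses each layer separately, with *profile* $\mathbf c_t=(c_t^{(\ell)})_\ell$. Each of $P$ nodes starts with memory $m_0^p=0$ and computes a gradient estimate $G^p(x_t)$. With learning rate $\alpha>0$,
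$$v_t^p=m_t^p+\alpha G^p(x_t),\qquad s_t^p=S_t(v_t^p),\qquad m_{t+1}^p=v_t^p-s_t^p,\qquad x_{t+1}=x_t-\frac1P\sum_p s_t^p. \tag{1}$$
With exact gradients all nodes agree, and we omit $p$. A schedule is *one-shot* if the profile is constant. It is *cyclic with period* $\tau_0$ if the profile may change at every multiple of $\tau_0$.

## 4 SAFE ERROR MEASURES

**The budget.** We consider the measures $\delta(\ell,c)=\beta_\ell\varphi(c)$, where $\varphi:[1,\infty)\to[0,\infty)$ is strictly increasing. Fix a reference constant $c_{\rm ref}>1$. A profile is *feasible* if
$$\sum_{\ell}\beta_\ell\,\varphi(c^{(\ell)})\le\sum_\ell\beta_\ell\,\varphi(c_{\rm ref}). \tag{2}$$
The uniform reference converges once $\alpha\beta$ is below a threshold that depends only on $c_{\rm ref}$. We ask the same of all feasible profiles.

**Definition 3 (Safe measure).** Fix a class of objectives and a type of schedule. The function $\varphi$ is *safe* if there is $\kappa_\varphi>0$ such that (1), run with exact gradients, truncations and feasible profiles, has $\nabla f(x_t)\to0$ whenever $\alpha\beta\le\kappa_\varphi$. The threshold may not depend on the number of layers, their sizes, their sensitivities, the objective, the starting point or the profiles.

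**Theorem 4 (Characterization of safe measures).** *Under Assumption 1, $\varphi$ is safe if and only if $\liminf_{c\to\infty}\varphi(c)/c^\theta>0$, where*

- *$\theta=1$ for convex objectives with a minimizer, under either type of schedule;*
- *$\theta=3/2$ for general objectives under one-shot schedules;*
- *$\theta=2$ for general objectives under cyclic schedules of any given period.*

*The same holds if only top-$k$ truncations, or only low-rank truncations, are allowed.*

**Consequences for profile selection.** The worst-case relative squared error of a truncation is $1-1/c$, and its worst-case cosine distance is $1-c^{-1/2}$. Both are bounded, so neither is safe as a choice of $\varphi$.

Suppose instead that $\varphi(c)=c^\theta$ and that layer $\ell$ costs $\omega_\ell/c$ to communicate. Ignoring range and integrality constraints, the cheapest feasible profile has $c^{(\ell)}\propto(\omega_\ell/\beta_\ell)^{1/(1+\theta)}$. The three settings thus give allocation exponents $1/2$, $2/5$ and $1/3$.

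## 5 THEORETICAL GUARANTEES

Sufficiency in Theorem 4 follows from three quantitative results, proved in Appendix A. They use the power means
$$\bar c_\theta(\mathbf c)=\Big(\frac1\beta\sum_\ell\beta_\ell\,(c^{(\ell)})^\theta\Big)^{1/\theta},\qquad 1\le\bar c_1\le\bar c_{3/2}\le\bar c_2\le c_{\max}.$$
Throughout, $\kappa>0$ is a small absolute constant, and $C$ is an absolute constant that may change from line to line.

**Guarantees for changing profiles.** The first two results hold for all contracting operators and allow the profile to change at every step.

**Theorem 5 (Convex optimization).** *Let $f$ satisfy Assumption 1 and be convex with minimizer $x^*$. Suppose gradients are exact, $\bar c_1(\mathbf c_t)\le R$ for all $t$, and $\alpha\beta R\le1/8$. Then*
$$\sum_{t\ge0}\big(f(x_t)-f^*\big)\le\|x_0-x^*\|^2/\alpha .$$

**Theorem 6 (Non-convex optimization, cyclic selection).** *Let $f$ satisfy Assumption 1. Conditionally on the past, let the $G^p(x_t)$ be independent, each with mean $\nabla f(x_t)$ and variance at most $\sigma^2$. The profile $\mathbf c_t$ may depend on the past and on the current gradients. If $\bar c_2(\mathbf c_t)\le R$ for all $t$ and $\alpha\beta R\le\kappa$, then*
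$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4\Delta}{\alpha T}+\frac{2\alpha\beta\sigma^2}{P}+4\alpha^2\beta^2R\sigma^2 .$$

This has the form of the bound of Stich & Karimireddy (2020), with $R$ in place of $c_{\max}$ in both the learning rate and the noise term. The ratio $c_{\max}/R$ can be arbitrarily large already for two layers. In contrast to Theorem 4 of Anonymous (2026), we need neither bounded gradients nor a condition relating compression to averaging. We do require every node to be unbiased.

**Guarantees for a fixed profile.** Truncations have more structure than contraction. While $k$ stays fixed, the cumulative work $\sum_t\langle\nabla^{(\ell)}f(x_t),s_t^{(\ell)}\rangle$ of each layer is nonnegative, however stale its memory is. This lowers the exponent.

**Theorem 7 (Non-convex optimization, one-shot selection).** *Let $f$ satisfy Assumption 1. Suppose gradients are exact and each layer uses a fixed truncation. If $\bar c_{3/2}(\mathbf c)\le R$ and $\alpha\beta R\log_2(2R)\le\kappa$, then*
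$$\sum_{t\ge0}\|\nabla f(x_t)\|^2\le\frac{C\Delta}{\alpha}\Big(\log_2(2R)+\frac{\alpha\beta\,\bar c_2(\mathbf c)^2}{R}\Big).$$

The mean $\bar c_2$ enters the bound but does not restrict the learning rate. Convergence persists if the profile is fixed only after a finite warm-up (Remark B.2).

## 6 COUNTEREXAMPLES

Two layers suffice for all lower bounds: a small, sensitive layer that is left uncompressed, and a large, insensitive one. The proofs are in Appendix B.

**Theorem 8 (Failure of convergence).** *There is an absolute constant $K_0$ with the following property. Let $\beta_2\le\beta_1$. Let layer 1 be $\mathbb R^3$, uncompressed, and let layer 2 be $\mathbb R^d$ with $d\ge2$. In each case below, some objective satisfying Assumption 1 and some starting point give $\inf_t\|\nabla f(x_t)\|>0$ with exact gradients.*

*(a) Layer 2 uses top-1, and $\alpha\beta_2d\ge2$. Here $f$ is convex and has a minimizer.*

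*(b) Layer 2 uses top-1, and $\alpha^3\beta_1\beta_2^2d^3\ge K_0$.*

*(c) Layer 2 alternates $\tau$ steps of top-1 with $\tau$ uncompressed steps, where $2\le\tau\le d/130$ and $\alpha^2\beta_1\beta_2\tau^2\ge K_0$.*

*The same holds for square matrix layers, with rank-one truncation in place of top-1.*

**Corollary 9 (Sending more can prevent convergence).** *For every $\alpha\le\kappa/4$ and all sufficiently large $d$, there is a two-layer objective as above, with $\beta=1$, such that:*

- *for every fixed $k\in\{1,\dots,d\}$, top-$k$ on layer 2 gives $\nabla f(x_t)\to0$ from every starting point;*
- *alternating between $k=1$ and $k=d$ every $\lfloor d/130\rfloor$ steps fails to do so from some starting point.*

*Proof.* Take $\beta_2=d^{-3/2}$ and $\beta_1=1-\beta_2$. Every profile $(1,d/k)$ has $\bar c_{3/2}\le2$, so Theorem 7 applies. For $\tau=\lfloor d/130\rfloor$, the quantity $\alpha^2\beta_1\beta_2\tau^2$ grows like $\sqrt d$, so Theorem 8(c) applies. □

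At every step, the alternating scheme is contracting with the fixed constants $(1,d)$. Hence no argument that uses only the contraction inequality can prove Theorem 7.

## 7 LIMITATIONS, FUTURE WORK AND CONCLUSION

Our measures depend on sensitivities and compression constants. Those of GenComp also depend on observed gradients or activations, and Theorem 4 does not classify them. Any such selection rule does inherit our guarantees if (2) is added as a constraint with a safe $\varphi$. The counterexamples are worst cases over objectives and feasible profiles, and we do not claim that they explain any particular experiment.

Theorem 7 needs exact gradients and exact truncations. It enlarges the range of convergent learning rates, but does not improve the optimally tuned rate of Theorem 6. We do not know whether its logarithm is necessary, although this has no effect on Theorem 4. The sum $\beta$ can exceed the global smoothness constant by a factor of $L$, so the classical bound can be better for nearly uniform profiles. Momentum is not covered.

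Within this setting, the safe budgets are determined exactly. For convex objectives the frequency of selection does not change them. For non-convex objectives, allowing re-selection raises the required exponent from $3/2$ to $2$.

## A PROOFS OF THE CONVERGENCE GUARANTEES

### A.1 Preliminaries

Put $F=\alpha f$, $F^*=\alpha f^*$, $b_\ell=\alpha\beta_\ell$, $b=\alpha\beta$ and $u_t=\nabla F(x_t)$. Then $F$ satisfies Assumption 1 with sensitivities $b_\ell$. Summing over layers, and integrating along a segment, give
$$\|\nabla F(x+h)-\nabla F(x)\|^2\le b\|h\|_b^2,\qquad F(x+h)\le F(x)+\langle\nabla F(x),h\rangle+\tfrac12\|h\|_b^2. \tag{3}$$
Cauchy–Schwarz gives $\|h\|_b^2\le b\|h\|^2$. Minimizing the second bound over $h$ supported on one layer gives
$$\|\nabla^{(\ell)}F(x)\|^2\le2b_\ell\,(F(x)-F^*). \tag{4}$$
The virtual iterates $\tilde x_t=x_t-\frac1P\sum_pm_t^p$ satisfy $\tilde x_{t+1}=\tilde x_t-\frac\alpha P\sum_pG^p(x_t)$.

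### A.2 Proof of Theorem 5

Let $V_t=\|\tilde x_t-x^*\|^2+\|m_t\|^2$. Then
$$V_{t+1}-V_t=-2\langle u_t,x_t-x^*\rangle+\big[2\langle u_t,m_t\rangle+\|u_t\|^2+\|m_{t+1}\|^2-\|m_t\|^2\big].$$
Substitute $m_t=v_t-u_t$. A layer with current constant $c$ contributes at most
$$4\langle u,v\rangle-2\|u\|^2-\|v\|^2/c\le4c\|u\|^2$$
to the bracket. By (4), the bracket is at most $8bR(F(x_t)-F^*)\le F(x_t)-F^*$. Convexity now gives $V_{t+1}-V_t\le-(F(x_t)-F^*)$, and we sum over $t$. □

### A.3 Proof of Theorem 6

Different layers may use up the budget at different times, so we cannot bound each layer by its own largest constant. We use the maximal inequality of Hardy & Littlewood (1930) instead. For $\phi\ge0$ on $\mathbb Z$, let $\mathcal M\phi(r)$ be the supremum of the averages of $\phi$ over intervals containing $r$. Then $\|\mathcal M\phi\|_{\ell_2}\le C\|\phi\|_{\ell_2}$.

**Lemma A.1.** *Suppose $\sum_\ell b_\ell(c_t^{(\ell)})^2\le B$ for all $t$, and let $q_t^{(\ell)}=(1-1/c_t^{(\ell)})^{1/2}$. For $w_t^{(\ell)}\ge0$, define $a_0^{(\ell)}=0$ and $a_{t+1}^{(\ell)}=q_t^{(\ell)}(a_t^{(\ell)}+w_t^{(\ell)})$. Then*
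$$\sum_{t\le T}\Big(\sum_\ell\sqrt{b_\ell}\,a_t^{(\ell)}\Big)^2\le CB\sum_{t<T}\sum_\ell(w_t^{(\ell)})^2 .$$

*Proof.* Let $\phi\ge0$ be supported on $[0,T)$. Unrolling the recursion gives
$$\sum_t\phi_t\sum_\ell\sqrt{b_\ell}\,a_{t+1}^{(\ell)}=\sum_\ell\sum_{0\le r<T}\sqrt{b_\ell}\,w_r^{(\ell)}y_r^{(\ell)},\qquad y_r^{(\ell)}=\sum_{t\ge r}\phi_t\,q_r^{(\ell)}\cdots q_t^{(\ell)}.$$
We claim that in each layer, with its index omitted,
$$\sum_{r\ge0}y_r^2\le C\sum_{r\ge0}c_r^2\,\mathcal M\phi(r)^2. \tag{5}$$
Multiplying (5) by $b_\ell$ and summing gives $\sum_{\ell,r}b_\ell(y_r^{(\ell)})^2\le CB\|\phi\|_{\ell_2}^2$. The lemma then follows from Cauchy–Schwarz and duality in $\ell_2$.

To prove (5), note that $1\le c_r\le\sqrt{B/b_\ell}$. We can therefore cut time greedily into consecutive finite intervals $I_0,I_1,\dots$ with $1\le\sum_{r\in I_j}1/c_r<2$. Put
$$\Phi_j=\sum_{t\in I_j}\phi_t,\qquad E_j=\sum_{r\in I_j}c_r^2\,\mathcal M\phi(r)^2.$$
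Since $q_r\le e^{-1/(2c_r)}$, every $r\in I_i$ has $y_r\le\sum_{n\ge0}e^{(1-n)/2}\Phi_{i+n}$. Hence
$$\sum_ry_r^2\le C\sum_{n\ge0}e^{-n/2}\sum_i|I_i|\,\Phi_{i+n}^2 .$$

Let $I_k$ be a longest interval among $I_i,\dots,I_{i+n}$. Their union has length at most $(n+1)|I_k|$, so $\Phi_{i+n}\le(n+1)|I_k|\min_{I_k}\mathcal M\phi$. Hölder's inequality gives
$$|I_k|^3\le\Big(\sum_{I_k}c_r^2\Big)\Big(\sum_{I_k}1/c_r\Big)^2\le4\sum_{I_k}c_r^2.$$
Thus $|I_i|\Phi_{i+n}^2\le4(n+1)^2E_k$. For fixed $n$, each $k$ arises from at most $n+1$ values of $i$. As $\sum_n(n+1)^3e^{-n/2}<\infty$, this proves (5). □

*Proof of Theorem 6.* Write $\alpha G^p(x_t)=u_t+\xi_t^p$, and let $\mathbb E_t$ condition on everything before the gradients of step $t$. All second moments are finite by induction. Define $a_t^{(\ell)}$ as in Lemma A.1, with $w_t^{(\ell)}=\|u_t^{(\ell)}\|$ and $B=bR^2$.

Fix a node and a layer, omit their indices, and set
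$$e_t=(\|m_t\|-a_t)_+,\qquad z_t=(\|m_t+\xi_t\|-a_t)_+ .$$
Contraction gives $\|m_{t+1}\|\le q_t(a_t+z_t+\|u_t\|)$, so $e_{t+1}\le q_tz_t$. In particular, $z_t^2/c_t\le z_t^2-e_{t+1}^2$.

Let $\pi_t$ be the projection of $m_t$ onto the ball of radius $a_t$ about the origin. It is determined by the past, and $z_t\le\|m_t-\pi_t+\xi_t\|$. Therefore $\mathbb E_tz_t^2\le e_t^2+\mathbb E_t\|\xi_t\|^2$. Telescoping and summing over layers gives
$$\mathbb E\sum_{t<T}\sum_\ell(z_t^{(\ell)})^2/c_t^{(\ell)}\le T\alpha^2\sigma^2.$$

By Cauchy–Schwarz and $\bar c_1\le R$, we have $(\sum_\ell\sqrt{b_\ell}\,e_{t+1}^{(\ell)})^2\le bR\sum_\ell(z_t^{(\ell)})^2/c_t^{(\ell)}$. Now use $\|m_t^{(\ell)}\|\le a_t^{(\ell)}+e_t^{(\ell)}$ and apply Lemma A.1 on each sample path. With $\mathcal U=\mathbb E\sum_{t<T}\|u_t\|^2$, we get
$$\mathbb E\sum_{t<T}\|m_t^p\|_b^2\le CbR^2\,\mathcal U+2bRT\alpha^2\sigma^2 .$$
By convexity, the same bound holds for the average $\bar m_t=x_t-\tilde x_t$.

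From (3) and $-\langle g,u\rangle\le\frac12\|g-u\|^2-\frac12\|u\|^2$,
$$\mathbb E_tF(\tilde x_{t+1})\le F(\tilde x_t)-\frac{1-b}2\|u_t\|^2+\frac b2\|\bar m_t\|_b^2+\frac{b\alpha^2\sigma^2}{2P}.$$
Summing yields
$$\Big(\frac{1-b}2-Cb^2R^2\Big)\mathcal U\le\alpha\Delta+\frac{Tb\alpha^2\sigma^2}{2P}+Tb^2R\alpha^2\sigma^2 .$$
For small $\kappa$, the coefficient on the left is at least $1/4$. Divide by $\alpha^2T/4$. □

### A.4 Proof of Theorem 7

The next two lemmas concern one layer with a fixed truncation $S$ of constant $c$. The inputs $u_t$ are arbitrary, $m_0=0$, and $U^2=\sum_{t<T}\|u_t\|^2$.

**Lemma A.2 (Nonnegative work).** $\sum_{t<T}\langle u_t,s_t\rangle\ge0$.

*Proof.* The message $s_t$ is $k$-sparse or has rank at most $k$. Hence $\langle m_t,s_t\rangle\le\|S(m_t)\|\|s_t\|$, by Cauchy–Schwarz and, for matrices, von Neumann's trace inequality. The memory $m_t$ is what remains after the $k$ largest components $s_{t-1}$ were removed. So $\|S(m_t)\|\le\|s_{t-1}\|$, where $s_{-1}=0$. Since $\langle v_t,s_t\rangle=\|s_t\|^2$,
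$$\langle u_t,s_t\rangle\ge\|s_t\|^2-\|s_{t-1}\|\|s_t\|\ge\tfrac12\|s_t\|^2-\tfrac12\|s_{t-1}\|^2 .$$
Sum over $t$. □

For a matrix with SVD $A=O_1\Sigma O_2^\top$, let $\psi(A)=O_1\Sigma^2O_2^\top$, and let $\|\cdot\|_1$ be the nuclear norm. The main theorem of Ricard (2015), for the exponent pairs $(2,1)$ and $(1,2)$, gives by homogeneity the dimension-free bounds
$$\|\psi(A)-\psi(B)\|_1\le C(\|A\|+\|B\|)\|A-B\|,\qquad\|A-B\|^2\le C\|\psi(A)-\psi(B)\|_1. \tag{6}$$
We regard vectors as diagonal matrices, for which (6) is elementary.

**Lemma A.3 (Quadratic variation).** *We have $\sum_{t<T}\|m_t\|^2\le4c^2U^2$. For every family of intervals $[i,j]\subseteq[0,T]$ with disjoint interiors, $\sum\|m_j-m_i\|^2\le CcU^2$.*

*Proof.* With $q=\sqrt{1-1/c}$, we have $\|v_t\|\le\sum_{i\le t}q^{t-i}\|u_i\|$ and $\|m_{t+1}\|\le\|v_t\|$. Over $t<T$, the sequences $\|v_t\|$ and $\|m_t\|$ thus have $\ell_2$ norm at most $U/(1-q)\le2cU$. Since $s_t\perp m_{t+1}$,
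$$\sum_{t<T}\|s_t\|^2\le\sum_{t<T}\big(\|v_t\|^2-\|m_t\|^2\big)\le\sum_{t<T}\|u_t\|\big(\|v_t\|+\|m_t\|\big)\le4cU^2 .$$
A truncation splits an SVD, so $\psi(m_{t+1})=\psi(v_t)-\psi(s_t)$. Also $\|\psi(s_t)\|_1=\|s_t\|^2$. The first bound in (6) now gives
$$\sum_{t<T}\|\psi(m_{t+1})-\psi(m_t)\|_1\le CcU^2.$$
The second bound and the triangle inequality finish the proof. □

*Proof of Theorem 7.* Let $n$ be the power of two with $R\le n<2R$. Put $\Lambda=\log_2(2n)$ and $\gamma_\ell=\max(c^{(\ell)},n)$. The hypothesis gives
$$\sum_\ell b_\ell\gamma_\ell\le2bn,\qquad\sum_\ell b_\ell\gamma_\ell^{3/2}\le2bn^{3/2},\qquad bn\Lambda\le4\kappa. \tag{7}$$
Fix a multiple $T$ of $n$, and define
$$U_\ell^2=\sum_{t<T}\|u_t^{(\ell)}\|^2,\qquad W_\ell=\sum_{t<T}\langle u_t^{(\ell)},s_t^{(\ell)}\rangle,\qquad Y=\sum_\ell\sqrt{b_\ell\gamma_\ell}\,U_\ell,\qquad Z=\sqrt{\alpha\Delta}+Y.$$
We will show that $Y\le Z/2$.

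*Step 1: variation of the gradients.* For $r\in\{1,2,4,\dots,n\}$ and a sequence $y$, let
$$Q_r(y)^2=\sum_{0\le j<T/r}\|y_{(j+1)r}-y_{jr}\|^2.$$
Lemma A.3 gives $Q_r(m^{(\ell)})\le C\sqrt{\gamma_\ell}\,U_\ell$, and Cauchy–Schwarz gives $Q_r(\tilde x^{(\ell)})\le\sqrt r\,U_\ell$. So $Q_r(x^{(\ell)})\le C\sqrt{\gamma_\ell}\,U_\ell$. By Minkowski's inequality and Assumption 1,
$$\sum_{j<T/r}\|x_{(j+1)r}-x_{jr}\|_b^2\le CY^2,\qquad Q_r(u^{(\ell)})\le C\sqrt{b_\ell}\,Y. \tag{8}$$

*Step 2: total work.* Sum (3) along the actual iterates and use (8) with $r=1$. This gives $F(x_T)-F^*+\sum_\ell W_\ell\le CZ^2$. Every term on the left is nonnegative, by Lemma A.2. With (4), we obtain
$$\sum_\ell W_\ell\le CZ^2,\qquad\|u_T^{(\ell)}\|\le C\sqrt{b_\ell}\,Z. \tag{9}$$

*Step 3: from work to gradient norm.* Fix $\ell$ and omit it from $u,s,m$. Define
$$J_r=\sum_{j<T/r}\langle u_{jr},\,m_{(j+1)r}-m_{jr}\rangle .$$
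Since $u_t-s_t=m_{t+1}-m_t$, we have $U_\ell^2=W_\ell+J_1$. For $r<n$,
$$J_r-J_{2r}=\sum_{j<T/(2r)}\langle u_{(2j+1)r}-u_{2jr},\,m_{(2j+2)r}-m_{(2j+1)r}\rangle\le Q_r(u)Q_r(m)\le C\sqrt{b_\ell\gamma_\ell}\,ZU_\ell .$$
At the coarsest scale, summation by parts gives
$$J_n=\langle u_T,m_T\rangle-\sum_{j<T/n}\langle u_{(j+1)n}-u_{jn},\,m_{(j+1)n}\rangle .$$
Lemma A.3 gives $\|m_T\|\le C\sqrt{\gamma_\ell}\,U_\ell$. Let $t_j$ minimize $\|m_t\|$ over $[jn,(j+1)n)$. Both parts of that lemma, the second applied to the intervals $[t_j,(j+1)n]$, give
$$\sum_j\|m_{(j+1)n}\|^2\le2\sum_j\|m_{t_j}\|^2+2\sum_j\|m_{(j+1)n}-m_{t_j}\|^2\le C\gamma_\ell^2U_\ell^2/n .$$
Combining these estimates with (8) and (9), we get $U_\ell^2\le W_\ell+A_\ell U_\ell$, where
$$A_\ell=CZ\sqrt{b_\ell}\,\big(\Lambda\sqrt{\gamma_\ell}+\gamma_\ell/\sqrt n\big).$$
Consequently,
$$U_\ell\le\sqrt{W_\ell}+A_\ell. \tag{10}$$

*Step 4: closing the estimate.* Multiply (10) by $\sqrt{b_\ell\gamma_\ell}$ and sum over layers. By (7) and (9),
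$$Y\le\Big(\sum_\ell b_\ell\gamma_\ell\Big)^{1/2}\Big(\sum_\ell W_\ell\Big)^{1/2}+CZ\Big(\Lambda\sum_\ell b_\ell\gamma_\ell+\frac1{\sqrt n}\sum_\ell b_\ell\gamma_\ell^{3/2}\Big)\le C(\sqrt\kappa+\kappa)Z .$$
For small $\kappa$ this gives $Y\le Z/2$, and hence $Z\le2\sqrt{\alpha\Delta}$. Squaring and summing (10) yields
$$\sum_\ell U_\ell^2\le C\alpha\Delta\Big(1+\Lambda^2bn+\frac1n\sum_\ell b_\ell\gamma_\ell^2\Big)\le C\alpha\Delta\Big(\log_2(2R)+\frac{b\,\bar c_2^2}{R}\Big).$$
Divide by $\alpha^2$ and let $T\to\infty$. □

## B PROOFS OF THE LOWER BOUNDS AND THE CHARACTERIZATION

### B.1 Preliminaries

We keep the normalization of Appendix A.1. We first show that an arbitrary initial memory can be produced from zero memory.

**Lemma B.1.** *Let $F$, $x_0$, $m_0$ and $\eta\in(0,1)$ be given. There are a number $z_0$ and a bounded smooth function $\Gamma(x,z)$, with uniformly and arbitrarily small Hessian, such that the following holds. Run (1) on $F(x)+\eta z^2/2+\Gamma(x,z)$ from $(x_0,z_0)$, with zero memory and with the scalar $z$ uncompressed. The resulting $x_t$ are those of the run on $F$ from $x_0$ with memory $m_0$.*

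*Proof.* Let $\chi$ be smooth, equal to $0$ on $(-\infty,1-\eta]$ and to $1$ on $[1,\infty)$. For large $z_0$, put
$$\Gamma(x,z)=z_0\,\chi(z/z_0)\,\sin\big(\langle m_0,x-x_0\rangle/z_0\big).$$
Its Hessian is $O(1/z_0)$ uniformly. Its gradient at $(x_0,z_0)$ is $(m_0,0)$, so both runs compress the same vector at step $0$. Afterwards $z_t=(1-\eta)^tz_0$, and $\nabla\Gamma$ vanishes along the run. □

**Remark B.2 (Warm-up).** Make $z$ a new layer of sensitivity $b$, take $\eta=b/2$, and double the other sensitivities. Assumption 1 then holds for large $z_0$, and $\bar c_{3/2}$ does not increase. So Theorem 7, with $\kappa/3$ in place of $\kappa$, gives $\nabla f(x_t)\to0$ from any initial memory.

Now take two layers, $\mathbb R^2$ and $\mathbb R^d$, with the first uncompressed. An *orbit* is a periodic sequence $(x_t,u_t,m_t,F_t)_{t\in\mathbb Z}$ with $F_t\in\mathbb R$ and
$$s_t=S_t(m_t+u_t),\qquad m_{t+1}=m_t+u_t-s_t,\qquad x_{t+1}=x_t-s_t.$$
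For two times $t,t'$, let $D^2=\sum_{\ell}b_\ell\|x_{t'}^{(\ell)}-x_t^{(\ell)}\|^2$.

**Lemma B.3.** *There is an absolute $\varepsilon>0$ with the following property. Suppose an orbit satisfies, for all $t,t'$ and $\ell$,*
$$\|u_{t'}^{(\ell)}-u_t^{(\ell)}\|\le\varepsilon\sqrt{b_\ell}\,D,\qquad|F_{t'}-F_t-\langle u_t,x_{t'}-x_t\rangle|\le\varepsilon D^2. \tag{11}$$
*Add one coordinate to layer 1. Then some objective satisfying Assumption 1 with $(b_1,b_2)$ has a run from zero memory that follows the orbit in the original coordinates.*

*Proof.* We use the interpolation theorem of Wells (1973), in the form given by Taylor et al. (2017). Finitely many triples $(y_i,g_i,F_i)$ are the points, gradients and values of a function with $M$-Lipschitz gradient if, for all $i,j$,
$$F_j-F_i-\tfrac12\langle g_i+g_j,y_j-y_i\rangle\ge\tfrac1{4M}\|g_j-g_i\|^2-\tfrac M4\|y_j-y_i\|^2 .$$
Work in the coordinates $y^{(\ell)}=\sqrt{b_\ell}\,x^{(\ell)}$, in which the gradients are $u^{(\ell)}/\sqrt{b_\ell}$. By (11), applied in both orders, the left side is at least $-\varepsilon D^2$. For $M=5\varepsilon$, the right side is at most $(\frac1{10}-\frac54)\varepsilon D^2$. So an interpolant exists.

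On a ball of sufficiently large radius $2\rho$, the interpolant is bounded by $C\varepsilon\rho^2$ and its gradient by $C\varepsilon\rho$. Multiply it by a fixed smooth cutoff of $\|y\|/\rho$ that equals $1$ for $\|y\|\le\rho$ and $0$ for $\|y\|\ge2\rho$. This gives a compactly supported interpolant $F$ with $C\varepsilon$-Lipschitz gradient. Choose $\varepsilon$ so that $C\varepsilon\le1/2$. In the original coordinates,
$$\|\nabla^{(\ell)}F(x+h)-\nabla^{(\ell)}F(x)\|\le\tfrac12\sqrt{b_\ell}\,\|h\|_b.$$
Finally, apply Lemma B.1 with $z$ in layer 1 and $\eta=\min(b_1,1)/4$. For large $z_0$, each of the two added terms contributes at most $\frac14\sqrt{b_\ell}\|h\|_b$. □

**The first layer.** In both non-convex examples, $x_t^{(1)}$ runs around a regular $N$-gon with side length $\nu>0$, where $N$ is the period of the orbit. We set $m_t^{(1)}=0$ and $u_t^{(1)}=x_t^{(1)}-x_{t+1}^{(1)}$. The gradient therefore always has norm at least $\nu$. By periodicity, it suffices to check (11) for $r=|t'-t|\in[1,N/2]$. For such $r$,
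$$D\ge\tfrac2\pi\sqrt{b_1}\,\nu r,\qquad\|u_{t'}^{(1)}-u_t^{(1)}\|\le\frac{2\pi\nu r}{N}\le\frac{C}{b_1N}\sqrt{b_1}\,D. \tag{12}$$

### B.2 Proof of Theorem 8

**Part (a).** Let $F(x)=\sum_{j=1}^dH(x_j^{(2)})$, where $H'(y)$ is $b_2y$ clipped to $[-1,1]$. This function is convex, is minimized at $0$, and satisfies Assumption 1. Since $b_2d\ge2$, we have $H'(y)=\operatorname{sign}y$ for $|y|\ge d/2$.

Start from $x_{0,j}^{(2)}=j+d/2$. At step $j-1$, coordinates $j,\dots,d$ of $v$ equal $j$, and the earlier ones are smaller. So coordinate $j$ is sent and moves to $d/2$. From step $d$ on, the coordinate sent $d$ steps earlier has accumulated $\pm d$, while all others have smaller magnitude. It is sent and moves from $\pm d/2$ to $\mp d/2$. Every partial derivative in layer 2 has modulus $1$ forever.

**Part (b).** We arrange that each coordinate is sent when its partial derivative is almost zero. Let $N=2d$. Extend the standard basis $e_0,\dots,e_{d-1}$ to all integer indices by $e_{j+d}=-e_j$. Put
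$$a_j=\sin\frac{\pi(j+1/2)}d,\qquad A_j=\sum_{i=j}^{d-1}a_i\quad(0\le j\le d).$$
Then $A_0>A_1>\dots>A_d=0$, and $A_0=1/\sin(\pi/(2d))\in[2d/\pi,d]$. Define
$$u_t^{(2)}=\sum_{j=0}^{d-1}a_je_{t+j},\qquad m_t^{(2)}=\sum_{j=0}^{d-1}A_{j+1}e_{t+j},\qquad F_t=0 .$$
We have $m_t^{(2)}+u_t^{(2)}=\sum_{j<d}A_je_{t+j}$. So top-1 sends $A_0e_t$ and leaves $m_{t+1}^{(2)}$. The messages sum to zero over $2d$ steps, so with $x_0^{(2)}=0$ this defines an orbit.

Note that $\langle u_t^{(2)},e_i\rangle=a_{i-t}$ for every integer $i$. For $1\le r=|t'-t|\le d$, it follows that
$$\|x_{t'}^{(2)}-x_t^{(2)}\|^2=rA_0^2,\qquad\|u_{t'}^{(2)}-u_t^{(2)}\|\le\frac{\pi r}{\sqrt d},\qquad|\langle u_t,x_{t'}-x_t\rangle|\le\nu^2r+\pi r^2 .$$
The last bound uses $|a_j|\le\pi r/d$ for $-r\le j<r$. The first gives $D^2\ge4b_2d^2r/\pi^2$.

Let $K=b_1b_2^2d^3$, and choose $\nu^2=K^{-1/3}b_2d^2$. Since $b_2\le b_1$, we have $b_1d\ge K^{1/3}$ and $b_1\nu^2\ge K^{1/3}$. Together with (12),
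$$\frac{\|u_{t'}^{(2)}-u_t^{(2)}\|}{\sqrt{b_2}\,D}\le\frac C{\sqrt{b_1b_2\nu^2d}}=CK^{-1/3},\qquad\frac{|\langle u_t,x_{t'}-x_t\rangle|}{D^2}\le\frac{C\nu^2}{b_2d^2}+\frac C{b_1\nu^2}\le CK^{-1/3}.$$
The factor $C/(b_1N)$ in (12) is also at most $CK^{-1/3}$. So (11) holds once $K\ge K_0$, and Lemma B.3 applies.

**Part (c).** Here the switch releases the whole memory against the current gradient. Let $N=2\tau$ and $u_t^{(2)}=g_t\mathbf 1$, where $g$ is $N$-periodic and
$$g_t=-t+\frac{6\tau}{\tau^2-1}\,t(\tau-t)\quad(0\le t\le\tau),\qquad g_t=t-2\tau\quad(\tau\le t\le2\tau).$$
Direct calculation gives $|g_t|\le2\tau$, $|g_{t+1}-g_t|\le7$, and
$$\sum_{t=0}^{\tau-1}g_t=\frac{\tau(\tau+1)}2=-\sum_{t=\tau}^{2\tau-1}g_t .$$
Start from $x_0^{(2)}=m_0^{(2)}=0$. Use top-1 on $[0,\tau)$ and no compression on $[\tau,2\tau)$. After $N$ steps, both the memory and $x^{(2)}$ are back at zero.

Consider the work $W=\sum_{t=0}^{N-1}\langle u_t^{(2)},s_t^{(2)}\rangle$. At least $d-\tau$ coordinates are never chosen by top-1. Each of them contributes
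$$g_\tau\,\frac{\tau(\tau+1)}2+\sum_{t=\tau}^{2\tau-1}g_t^2=-\frac{\tau(\tau^2-1)}6\le-\frac{\tau^3}8 .$$
Every other coordinate contributes at most $\max_t|g_t|\sum_{t=0}^{N-1}|g_t|\le8\tau^3$. As $d\ge130\tau$, we get $W\le-d\tau^3/16$.

Choose $\nu^2=-W/N\ge d\tau^2/32$. The total work of both layers over one period is then zero. Hence $F_0=0$ and $F_{t+1}=F_t-\langle u_t,s_t\rangle$ define a periodic sequence, which completes the orbit.

It remains to check (11). Let $1\le r=|t'-t|\le\tau$. By (12), $r\sqrt d\le CD/(\tau\sqrt{b_1})$. Therefore
$$\|u_{t'}^{(2)}-u_t^{(2)}\|\le7r\sqrt d\le\frac C{\tau\sqrt{b_1b_2}}\sqrt{b_2}\,D .$$
Let $i$ range over the $r$ steps between $t$ and $t'$, and put $\mu_i=\langle\mathbf 1,s_i^{(2)}\rangle$. At most one of these steps has $i\equiv\tau\pmod N$. All the others have $|\mu_i|\le\max(2\tau^2,d\tau)=d\tau$. Since $|\sum_i\mu_i|\le\sqrt{d/b_2}\,D$, we get
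$$\sum_i|\mu_i|\le\sqrt{d/b_2}\,D+2rd\tau.$$
Using $b_2\le b_1$, we conclude that
$$|F_{t'}-F_t-\langle u_t,x_{t'}-x_t\rangle|=\Big|\sum_i\langle u_t-u_i,s_i\rangle\Big|\le\frac{\pi\nu^2r^2}\tau+7r\sum_i|\mu_i|\le\frac{CD^2}{\tau\sqrt{b_1b_2}} .$$
The factor $C/(b_1N)$ in (12) is also at most $C/(\tau\sqrt{b_1b_2})$. So (11) holds once $b_1b_2\tau^2\ge K_0$, and Lemma B.3 applies.

**Matrix layers.** Let the objective depend only on the diagonal entries. All gradients and memories are then diagonal, and rank-one truncation acts as top-1. □

### B.3 Proof of Theorem 4

*Sufficiency.* Suppose $\varphi(c)\ge\lambda c^\theta$ for all $c\ge c_0$, with $\lambda>0$. Then $c^\theta\le c_0^\theta+\varphi(c)/\lambda$ for all $c\ge1$. Every feasible profile therefore satisfies
$$\bar c_\theta\le R:=\big(c_0^\theta+\varphi(c_{\rm ref})/\lambda\big)^{1/\theta}.$$
For $\theta=1$, apply Theorem 5 and (4). For $\theta=3/2$, apply Theorem 7. For $\theta=2$, apply Theorem 6 with $\sigma=0$. In each case $\sum_t\|\nabla f(x_t)\|^2<\infty$ once $\alpha\beta$ is below a threshold that depends only on $R$.

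*Necessity.* Suppose the lower limit is zero. By monotonicity, $\varphi(d)/d^\theta\to0$ along some sequence of integers $d\to\infty$. Take two layers with
$$\beta_2=\min\Big\{\frac12,\ \frac{\varphi(c_{\rm ref})-\varphi(1)}{\varphi(d)}\Big\},\qquad\beta_1=1-\beta_2 .$$
Then $\beta=1$, both profiles $(1,d)$ and $(1,1)$ are feasible, and $\beta_2d^\theta\to\infty$.

Fix any $\alpha>0$. For $\theta=1$ and $\theta=3/2$, the hypothesis of Theorem 8(a), respectively 8(b), holds for large $d$. For $\theta=2$, let $\tau$ be the largest multiple of the period $\tau_0$ with $\tau\le d/130$. Then $\alpha^2\beta_1\beta_2\tau^2\to\infty$, and Theorem 8(c) applies. Every positive learning rate thus fails on some feasible instance, so $\varphi$ is not safe. □
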